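# A square root law for adaptive search cooling schedules

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive search is an idealized form of simulated annealing in which each temperature is chosen so that a Boltzmann distributed point improves the current record with probability at least $1-\alpha$. On Lipschitz problems its expected number of iterations is known to be at most linear in the dimension $n$. We show that for fixed $\alpha$ no such cooling schedule attains the linear bound: the worst case has order $\sqrt n\,\ln(1/\varepsilon)$, without any concavity assumption on the objective. We also determine the dependence on $\alpha$, with exact leading constants as $\alpha\to1$ and as $\alpha\to0$. Under any temperature rule at all, a linear number of records requires exponentially many sample points.

**Keywords** Simulated annealing · Cooling schedule · Adaptive search · Record values

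## 1 Introduction

Romeijn and Smith [7] introduced adaptive search as a model of simulated annealing, and proposed cooling so that each sample point improves the record with probability at least $1-\alpha$. Shen, Kiatsupaibul, Zabinsky and Smith [8] derived temperatures that meet this condition on Lipschitz problems. They aimed to keep the temperature as high as possible, since cold Boltzmann distributions are hard to sample.

In both papers the complexity argument has two separate parts. A comparison with pure adaptive search [13] bounds the number of records by a linear function of the dimension, at any temperatures. The cooling condition then bounds the number of sample points per record. We ask whether the cooling condition also limits the number of records. How slow can a schedule that satisfies it be?

Let $K$ be the Lipschitz constant, $\rho$ the diameter of the domain, $\varepsilon$ the accuracy, and $L=\ln(K\rho/\varepsilon)$. The known bound on the expected number of records is $nL$. We prove that for $L\ge3$ and $e^{-n}\le\alpha\le1-e^{-n}$ the worst case is, up to absolute constant factors,

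$$L\sqrt n\;\sqrt{\frac{1+\ln\frac1{1-\alpha}}{1+\ln\frac1\alpha}}\,.$$

For fixed $\alpha$, the expected number of sample points is therefore $O(\sqrt n\,L)$ for every schedule that satisfies the condition. We also find the leading constant at both ends of the range of $\alpha$. The cone, which serves as the worst case function in [8, 13], is asymptotically extremal as $\alpha\to1$. As $\alpha\to0$ a staircase is extremal instead, and it is slower than the cone by a factor $\sqrt2$.

## 2 Adaptive search and its cooling condition

The linear bound for continuous and discrete problems is developed in [7, 8, 12], and Bulger and Wood [4] analyze the effect of non-improving iterations. We know of no sublinear bound that holds for all Lipschitz objectives and all schedules satisfying the cooling condition.

Square root bounds are known for a different requirement, namely that successive Boltzmann distributions be close. Kalai and Vempala [6] use about $\sqrt n$ temperatures, up to logarithmic factors, for a linear objective on a convex body; see [5] for a similar scaling in tempering. Štefankovič, Vempala and Vigoda [9] showed that short sequences of close distributions exist on arbitrary finite sets. Later bounds of this kind appear in [2] and, for real-valued energies, in [11]. We borrow from [9] the idea of exploiting convexity of the log partition function. Those results construct one short sequence of temperatures, whereas we must bound a random record process under every schedule allowed by the condition. Section 4 connects the two requirements.

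We consider the continuous problem

$$\textbf{(P1)}\quad \max f(x)\quad\text{s.t. } x\in S,$$

where $S\subset\Re^n$ is a convex body of diameter $\rho$ and $|f(x)-f(x')|\le K\|x-x'\|$ on $S$. We also consider the discrete problem **(P2)**, in which $S$ is a finite set and $f$ is not constant.

In both cases let $f^*$ be the maximum, let $Y(x)=f^*-f(x)$ be the *gap*, and let $\nu$ be the uniform distribution on $S$. We seek a point with gap less than $\varepsilon$. For (P1), put $R=K\rho$ and let $0<\varepsilon\le R$. For (P2), let $R$ be the largest gap and $\varepsilon$ the smallest positive gap, so that an exact optimum is sought. Write

$$L=\ln(R/\varepsilon),\qquad \Lambda=L+\ln(2L+6)+2 .$$

### 2.1 The adaptive search algorithm

We work with the inverse temperature $\beta=1/T\in[0,\infty)$. The Boltzmann distribution is

$$\pi_\beta(dx)=e^{\varphi(\beta)-\beta Y(x)}\,\nu(dx),\qquad \varphi(\beta)=-\ln\int e^{-\beta Y}d\nu ,$$

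and $E_\beta$ denotes expectation under it. The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi'(\beta)=E_\beta Y\in[0,R]$.

**Adaptive Search (AS)**

**Step 0** Draw $X_0$ from $\nu$ and set $k=0$.

**Step 1** Put $Y_k=Y(X_k)$. Stop if $Y_k<\varepsilon$. Otherwise choose $\beta_k$.

**Step 2** Draw points from $\pi_{\beta_k}$ until one has gap less than $Y_k$. Call it $X_{k+1}$, increase $k$ by one, and go to Step 1.

The choice of $\beta_k$ may depend on $f$ and on the entire past. Let $N=\min\{k:Y_k<\varepsilon\}$ be the number of iterations.

### 2.2 Admissible cooling schedules

The probability of improving on a gap $y$ is $F_\beta(y)=\pi_\beta(Y<y)$, which is positive for $y>0$. For $0<\alpha<1$ we write

$$p=1-\alpha,\qquad \lambda=\ln(1/p),\qquad \mu=\ln(1/\alpha).$$

**Definition 1** A cooling schedule is *admissible* if $F_{\beta_k}(Y_k)\ge p$ for every $k<N$.

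This is the condition of [7, 8]. Under it, the expected number of sample points is at most $1+EN/p$.

**Lemma 1** *Let $0<y'\le y$.*

(i) *We have $\partial_\beta\ln F_\beta(y)=E_\beta Y-E_\beta[Y\mid Y<y]$. Both $F_\beta(y)$ and $F_\beta(y')/F_\beta(y)$ are nondecreasing in $\beta$, and $F_\beta(y)\to1$ as $\beta\to\infty$.*

(ii) *Let $Y'$ be the gap of a point drawn from $\pi_\beta$ conditioned on $Y<y$. If $0\le\gamma\le\beta$, then $P\big(F_\gamma(Y')\le uF_\gamma(y)\big)\ge u$ for $0\le u\le1$.*

(iii) *For* (P1), *$F_0(y)\ge(y/R)^n$ when $y\le R$.*

*Proof* See Appendix A. □

The lemma contains the known linear bound. By (ii), the increments of $-\ln F_0(Y_k)$ conditionally dominate a unit exponential variable, and so does the initial value. By (iii), for (P1) and any temperatures,

$$N\text{ is stochastically at most a Poisson variable with mean } nL. \tag{1}$$

For $0<q<1$, let

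$$b_q(y)=\min\{\beta\ge0:F_\beta(y)\ge q\}.$$

This is nonincreasing in $y$, and $F_{b_q(y)}(y)=q$ whenever $b_q(y)>0$. A schedule is admissible exactly when $\beta_k\ge b_p(Y_k)$. We call $\beta_k=b_p(Y_k)$ the *hottest* schedule.

To treat both problems together, put $d=n$ for (P1) and $d=\ln|S|/(L+1)$ for (P2).

**Lemma 2** *Suppose that $\ln\frac1{1-q}$ is at most $n$ for* (P1), *or at most $\ln|S|$ for* (P2). *This holds in particular if $q\le1/2$. Then $B=b_q(\varepsilon)$ satisfies*

$$\ln(1+BR/d)\le\Lambda\qquad\text{and}\qquad d+\varphi(B)\le d\Lambda .$$

*Proof* See Appendix A. □

## 3 The complexity of admissible cooling schedules

Let $\theta:[0,\infty)\to[0,1)$ be the inverse of the increasing convex function

$$I(t)=-\ln(1-t)-t=\frac{t^2}2+\frac{t^3}3+\cdots .$$

Then $\theta$ is concave, $\theta(x)\sim\sqrt{2x}$ as $x\to0$, and

$$1-e^{-x}\le\theta(x)\le\sqrt{2x}. \tag{2}$$

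### 3.1 Worst case functions

We first construct two problems on which an admissible schedule is slow. In both, $S$ is the unit ball of $\Re^n$ and $L\ge3$.

**Definition 2** The *cone* is $f(x)=-\|x\|$, with $K=1$.

On the cone we take the temperature proportional to the gap, as in [3]. The constant is a gamma quantile, in analogy with the schedule of [7] for quadratic objectives.

**Theorem 1** *Let $G$ have the gamma distribution with shape $n$ and scale $1$. Let $g$ be its $p$-quantile and $m=E[\ln(g/G)\mid G<g]$. On the cone, the schedule $\beta_k=g/Y_k$ is admissible and $EN\ge(L-2)/m$. Moreover,*

$$m\le\sqrt{\frac{2\mu}n}+\frac5{p\sqrt n}, \tag{3}$$

*and for $\lambda\ge3$,*

$$\frac1m\ge n\,\theta(\lambda_*/n),\qquad\text{where }\lambda_*=\lambda-1-\ln(1+\sqrt{2\lambda})\ge\lambda/4. \tag{4}$$

*Proof* See Appendix B. □

**Definition 3** Let $0<h\le1/8$. For $j=0,1,\dots$, let $\chi(u)=jh$ on $[jh,jh+h/2]$, and let $\chi$ rise with slope $2$ on $[jh+h/2,(j+1)h]$. The *staircase* is $f(x)=-e^{-\chi(u)}$, where $u=\ln(1/\|x\|)$, with $f(0)=0$ and $K=3$.

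The value $K=3$ is valid because the radial slope is at most $2e^{u-\chi(u)}\le2e^{h/2}$.

**Theorem 2** *Suppose $\mu\ge3$ and $h=\sqrt{(\mu+2\ln\mu)/n}\le1/8$. On the staircase there is an admissible schedule with*

$$EN\ge\frac{L-2}{h\,(1+24/\mu)} .$$

*Proof* See Appendix C. □

### 3.2 Calculation of the upper bounds

The bound (1) measures progress by the volume of the improving region. We measure it instead by a potential that follows a quantile of the Boltzmann distributions.

**Lemma 3** *Let $s>0$, $\sigma=\lambda+s$ and $q=e^{-\sigma}$. Let $D\ge0$ be a continuous function such that $\partial_\beta\ln F_\beta(y)\le D(\beta)$ whenever $F_\beta(y)\ge q$. Then every admissible schedule satisfies*

$$(1-e^{-s})\,EN\le\sigma+s+\int_0^{b_q(\varepsilon)}D(\beta)\,d\beta .$$

*Proof* Define

$$\Phi(y)=-\ln F_{b_q(y)}(y)+\int_0^{b_q(y)}D(\beta)\,d\beta .$$

The first term lies in $[0,\sigma]$. Let $0<y'\le y$, $b=b_q(y)$ and $b'=b_q(y')$. Since $F_\gamma(y)\ge q$ for all $\gamma\ge b$, we have $\int_b^{b'}D\ge\ln F_{b'}(y)-\ln F_b(y)$. Hence

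$$\Phi(y')-\Phi(y)\ge\ln\frac{F_{b'}(y)}{F_{b'}(y')}\ge0. \tag{5}$$

Suppose also that $F_\beta(y)\ge p$. If $b'\le\beta$, Lemma 1(i) shows that the logarithm in (5) is at least $\ln\big(F_\beta(y)/F_\beta(y')\big)$. If $b'>\beta$, then $F_{b'}(y')=q$ and $F_{b'}(y)\ge p$, so it is at least $s$.

For $k<N$ put

$$\xi_k=\min\Big\{s,\ \ln\frac{F_{\beta_k}(Y_k)}{F_{\beta_k}(Y_{k+1})}\Big\},$$

with $\xi_k=s$ if $Y_{k+1}=0$. We have shown that $\xi_k\le\Phi(Y_{k+1})-\Phi(Y_k)$ when $k+1<N$. The last iteration contributes at most $s$, and $\Phi$ is nonnegative and nonincreasing. Therefore

$$\sum_{k<N}\xi_k\le\Phi(\varepsilon)+s. \tag{6}$$

By Lemma 1(ii), the conditional mean of $\xi_k$ given the past is at least $\int_0^se^{-v}dv=1-e^{-s}$. Taking expectations in (6) proves the lemma. □

**Theorem 3** *Consider* (P1) *or* (P2). *Let $s>0$ and $\sigma=\lambda+s\ge\ln2$. Every admissible schedule satisfies*

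$$EN\le\frac{\sigma+s+d\Lambda\,\theta(\sigma/d)}{1-e^{-s}} . \tag{7}$$

*In particular,*

$$EN\le1.6\Big(\lambda+2+\Lambda\sqrt{2d(\lambda+1)}\Big). \tag{8}$$

*Proof* Let $q=e^{-\sigma}$ and $B=b_q(\varepsilon)$. If $F_\beta(y)\ge q$ and $t>0$, Jensen's inequality gives

$$e^{\varphi(\beta)-\varphi(\beta+t)}=E_\beta e^{-tY}\ge q\exp\big(-tE_\beta[Y\mid Y<y]\big).$$

This is the standard entropic bound on a tail mean (see [1]). With Lemma 1(i) it yields

$$\partial_\beta\ln F_\beta(y)\le\frac\sigma t+\varphi'(\beta)-\frac{\varphi(\beta+t)-\varphi(\beta)}t . \tag{9}$$

Put $a=d/R$. Define $\psi(x)=Rx$ for $0\le x\le a$ and $\psi(x)=d+\varphi(x-a)$ for $x\ge a$. Then $\psi$ is concave and nondecreasing, with $\psi(0)=0$. Fix $\delta>0$, write $x=\beta+a$, and take $t=\delta x$. The right side of (9) becomes

$$D(\beta)=\frac\sigma{\delta x}+\Big[\psi'(x)-\frac1\delta\int_0^\delta\psi'\big((1+u)x\big)\,du\Big].$$

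We integrate over $a\le x\le A$, where $A=B+a$. By concavity the bracket is nonnegative for almost every $x>0$. Its integral over $[a,A]$ is therefore at most its integral over $[0,A]$, which equals

$$\psi(A)-\frac1\delta\int_0^\delta\frac{\psi((1+u)A)}{1+u}\,du\le\psi(A)\Big(1-\frac{\ln(1+\delta)}\delta\Big).$$

Lemma 2 gives $\ln(A/a)\le\Lambda$ and $\psi(A)\le d\Lambda$. Thus

$$\int_0^BD(\beta)\,d\beta\le\frac\Lambda\delta\Big(\sigma+d\delta-d\ln(1+\delta)\Big).$$

Let $\theta=\theta(\sigma/d)$ and choose $\delta=\theta/(1-\theta)$. Then $\sigma=d\ln(1+\delta)-d\theta$, so the right side equals $d\Lambda(\delta-\theta)/\delta=d\Lambda\theta$. Lemma 3 now gives (7). Taking $s=1$ and using (2) gives (8). □

When $\alpha$ is small, the condition forces larger changes of temperature. The next theorem accounts for this.

**Theorem 4** *Suppose $\mu\le n$ for* (P1), *or $\mu\le\ln|S|$ for* (P2). *Let $\ln2<t<\mu/2$, and let $h_*>0$ solve*

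$$(e^{h_*}-1)(dh_*+t)=\mu-2t .$$

*Then every admissible schedule satisfies*

$$EN\le\frac{2+\Lambda/h_*}{1-2e^{-t}} .$$

*Proof* Put $\eta=e^{-t}$ and $v(\beta)=\max\{y:\pi_\beta(Y\ge y)\ge\eta\}$. This quantile lies in $[0,R]$, is nonincreasing in $\beta$, and satisfies $\pi_\beta(Y>v(\beta))\le\eta$.

Write $b_k=b_p(Y_k)$. Call iteration $k<N$ *good* if $\pi_{b_k}(Y\ge Y_{k+1})\ge2\eta$. Since $b_k\le\beta_k$, Lemma 1(ii) shows that each iteration is good with conditional probability at least $1-2\eta$. It suffices to prove that there are never more than $2+\Lambda/h_*$ good iterations.

Consider a good iteration with $k+1<N$. Put

$$\Delta=b_{k+1}-b_k,\qquad z=\varphi(b_{k+1})-\varphi(b_k),\qquad v=v(b_k),\qquad v'=v(b_{k+1}).$$

Then $v\ge Y_{k+1}\ge\varepsilon$, and $d\pi_{b_{k+1}}/d\pi_{b_k}=e^{z-\Delta Y}$.

The set $\{Y_{k+1}\le Y\le v\}$ has probability at least $\eta$ under $\pi_{b_k}$ and at most $\alpha$ under $\pi_{b_{k+1}}$. Hence $\eta e^{z-\Delta v}\le\alpha$. Also $\eta\le\pi_{b_{k+1}}(Y\ge v')\le e^{z-\Delta v'}$. Taking logarithms,

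$$\Delta v\ge z+\mu-t,\qquad \Delta v'\le z+t. \tag{10}$$

Suppose there are at least $j+1$ good iterations with $k+1<N$, where $j\ge1$. Index the first $j$ of them by $i$. By monotonicity of the quantile, $\sum_i\ln(v_i/v_i')\le\ln(R/\varepsilon)\le\Lambda$. By Lemma 2, $\sum_iz_i\le\varphi(b_p(\varepsilon))\le d\Lambda$. Inequality (10) and convexity give

$$\Lambda\ge\sum_{i=1}^j\ln\Big(1+\frac{\mu-2t}{z_i+t}\Big)\ge j\ln\Big(1+\frac{\mu-2t}{d\Lambda/j+t}\Big).$$

This says that $\Lambda/j\ge h_*$. Allowing also for the final iteration, the number of good iterations is at most $2+\Lambda/h_*$. □

For (P1) with $16\le\mu\le n$, take $t=2$. Then $h_*\le\sqrt{\mu/n}\le1$, so $\mu-4\le2h_*(nh_*+2)\le2nh_*^2+4$. Thus $h_*\ge\frac12\sqrt{\mu/n}$, and

$$EN\le3+3\Lambda\sqrt{n/\mu}. \tag{11}$$

### 3.3 Complexity results

#### 3.3.1 Complexity for (P1)

Let $W(n,L,\alpha)$ be the supremum of $EN$ over all admissible schedules and all instances of (P1) in dimension $n$ with $\ln(K\rho/\varepsilon)=L$.

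**Theorem 5**

(i) *There are absolute constants $c,C>0$ such that, for $L\ge3$ and $e^{-n}\le\alpha\le1-e^{-n}$,*

$$c\,L\sqrt{\frac{n(1+\lambda)}{1+\mu}}\le W(n,L,\alpha)\le C\,L\sqrt{\frac{n(1+\lambda)}{1+\mu}} .$$

(ii) *As $L\to\infty$ and $\alpha\to1$, uniformly in $n\ge1$,*

$$W(n,L,\alpha)=(1+o(1))\,nL\,\theta(\lambda/n),$$

*and the cone attains this value asymptotically.*

(iii) *As $L$, $\mu$ and $n/\mu$ tend to infinity,*

$$W(n,L,\alpha)=(1+o(1))\,L\sqrt{n/\mu},$$

*and the staircase attains this value asymptotically. On the cone, every admissible schedule has $EN\le(1+o(1))L\sqrt{n/(2\mu)}$.*

*Proof* (i) Here $\Lambda\le3L$ and $\lambda,\mu\le n$. The upper bound follows from (8) if $\mu\le16$, and from (11) otherwise. The lower bound follows from Theorem 1. We use (3) if $\lambda\le3$. If $\lambda>3$, we use (4) and the fact that $\theta(x)/\sqrt x$ is bounded away from zero on $(0,1]$.

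(ii) By concavity, $\theta(\lambda_*/n)\ge(\lambda_*/\lambda)\theta(\lambda/n)$. Since $\lambda_*/\lambda\to1$, Theorem 1 gives the lower bound.

For the upper bound put $x=\lambda/n$. If $x\ge\ln L$, then $\theta(x)\ge1-1/L$ and (1) suffices. Otherwise apply (7) with $s=\ln\lambda$. We have $\Lambda\sim L$, $\sigma+s\sim\lambda$ and $\theta(\sigma/n)\le(\sigma/\lambda)\theta(x)$. By (2), $\theta(x)\ge x/(1+x)$, so

$$\lambda\le n\theta(x)(1+\ln L)=o\big(nL\theta(x)\big).$$

The upper bound follows.

(iii) Theorem 2 gives the lower bound. For the upper bound take $t=\ln\mu$ in Theorem 4. Then $h_*\le\sqrt{\mu/n}\to0$, and the defining equation gives $nh_*^2\sim\mu$. The statement about the cone is proved in Appendix B. □

Part (ii) describes the transition to the linear bound. The worst case is asymptotic to $L\sqrt{2\lambda n}$ when $1\ll\lambda\ll n$, and to $nL$ when $\lambda\gg n$.

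#### 3.3.2 Complexity for (P2)

Since $\Lambda\le4(L+1)$, inequality (8) gives the following bound, in place of the known bound of order $\ln|S|$.

**Corollary 1** *Every admissible schedule for* (P2) *satisfies*

$$EN\le1.6\Big(\lambda+2+4\sqrt{2(\lambda+1)(L+1)\ln|S|}\Big).$$

For the integer points of an $n$-dimensional box of width $\tilde\rho$, as in [8], we have $\ln|S|\le n\ln(\tilde\rho+1)$. If $f$ is integer valued and $\alpha$ is fixed, an exact optimum is therefore found with $O\big(\sqrt{n\ln(\tilde\rho+1)\ln(eR)}\big)$ expected sample points.

#### 3.3.3 Complexity for arbitrary temperatures

We now drop the cooling condition and allow a new temperature, higher or lower, before every sample point. Let $N_M$ be the number of records among the first $M\ge2$ sample points after $X_0$. The search still stops when the gap is less than $\varepsilon$.

**Theorem 6** *For any temperature rule, $EN_M-1$ is at most the right side of* (7) *with $\lambda=\ln M$. For* (P1), *if $L\to\infty$ and $\ln M/\ln(nL)\to\infty$, the supremum of $EN_M$ over instances and rules is*

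$$(1+o(1))\,nL\,\theta\Big(\frac{\ln M}n\Big).$$

*Proof* Sample points whose conditional probability of improvement is less than $1/M$ contribute at most one record in expectation. For each other record, define $\xi$ as in Lemma 3, with $p=1/M$ and the temperature at which that record was drawn. By (5), no record decreases $\Phi$, so these variables $\xi$ satisfy (6). Given the past and the occurrence of the record, each has mean at least $1-e^{-s}$. The proof of Theorem 3 now gives the first claim. The asymptotic upper bound follows as in Theorem 5(ii).

For the lower bound, run the schedule of Theorem 1 with $p=(nL+1)^2/M$, so that $\lambda\sim\ln M$. Given the record points, the number of sample points needed has mean at most $N/p$. It therefore exceeds $M$ with conditional probability at most $N/(pM)$. By (1),

$$E(N-N_M)\le\frac{EN^2}{pM}\le1 .$$

Theorem 1 and the concavity of $\theta$ complete the proof. □

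In particular, for $L\ge3$, the first claim shows that a rule producing a fixed positive fraction of $nL$ records in expectation needs $M=e^{\Omega(n)}$ sample points.

## 4 The hottest schedule on a given problem

We next describe the number of iterations on an individual problem. Put

$$V(\beta)=\tfrac12E_\beta\big|Y-E_\beta Y\big|,\qquad \ell=\int_0^{b_p(\varepsilon)}V(\beta)\,d\beta .$$

The density $w_\beta=d\pi_\beta/d\nu$ satisfies $\partial_\beta w_\beta=(E_\beta Y-Y)w_\beta$. Thus $\ell$ is the length of the path of Boltzmann distributions in total variation. It is within a factor two of the communication barrier used in parallel tempering [10]. The *overlap* of $\pi_\beta$ and $\pi_\gamma$ is $\int\min(w_\beta,w_\gamma)\,d\nu$.

**Theorem 7**

(i) *Every admissible schedule satisfies $EN\le1.6(\lambda+2+e\ell/p)$.*

(ii) *Let $0=\gamma_0<\dots<\gamma_r$ with $\gamma_r\ge b_p(\varepsilon)$. If successive distributions $\pi_{\gamma_i}$ have overlap at least $\omega>0$, then $\ell\le2r/\omega^2$.*

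(iii) *Suppose that every set $\{x:f(x)=y\}$ has $\nu$-measure zero. Then the hottest schedule satisfies $EN\ge p\ell/\mu-1$. Moreover, put $\beta_{-1}=0$ and let $\omega\le\alpha$. Given the records before $X_k$, the overlap of $\pi_{\beta_{k-1}}$ and $\pi_{\beta_k}$ is at least $\omega$ with probability at least $1-\omega/p$.*

*Proof* (i) We have

$$\partial_\beta F_\beta(y)=E_\beta\big[(E_\beta Y-Y)\mathbf 1_{\{Y<y\}}\big]\le V(\beta).$$

Apply Lemma 3 with $s=1$ and $D=eV/p$.

(ii) Let $[\gamma,\gamma']$ be one of the intervals. At its midpoint, $\varphi$ exceeds its chord by $-\ln\int\sqrt{w_\gamma w_{\gamma'}}\,d\nu\le\ln(1/\omega)$. By concavity, the excess is at most $2\ln(1/\omega)$ throughout the interval. Hence $w_\beta\le\omega^{-2}(w_\gamma+w_{\gamma'})$ there.

For each $x$, the function $\beta\mapsto w_\beta(x)$ is log-concave, so its variation on the interval is at most twice its maximum. Integrating over $x$ gives $\int_\gamma^{\gamma'}V\le2/\omega^2$. Now sum over the intervals.

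(iii) Define $\beta_k=b_p(Y_k)$ for $k=N$ as well, so that $\beta_N\ge b_p(\varepsilon)$. Fix $0\le k\le N$, and put $u(\beta)=F_\beta(Y_k)$ and $u_0=u(\beta_{k-1})$. Given the earlier records, $u_0$ is uniform on an interval $[0,P]$ with $P\ge p$. If $\beta_k>\beta_{k-1}$, then $u(\beta_k)=p$.

Let $Q$ be the quantile function of $Y$ under $\pi_\beta$. The function $u\mapsto\int_0^u(E_\beta Y-Q(v))\,dv$ is concave, vanishes at $0$ and $1$, and has maximum $V(\beta)$. Its value at $u(\beta)$ is $u'(\beta)$. Thus $u'\ge u(1-u)V$, and conditionally on the earlier records,

$$E\int_{\beta_{k-1}}^{\beta_k}V(\beta)\,d\beta\le\int_0^p\frac{P(u_0\le u)}{u(1-u)}\,du\le\frac\mu p .$$

Summing over $k\le N$ gives $\ell\le(EN+1)\mu/p$.

For the last claim we may assume $\beta_k>\beta_{k-1}$. The ratio of the two densities is monotone in $Y$, so the overlap equals $\pi_{\beta_{k-1}}(Y<y)+\pi_{\beta_k}(Y\ge y)$ for some $y$. This is at least $u_0$ if $y\ge Y_k$, and at least $\alpha$ otherwise. Finally, $P(u_0<\omega)\le\omega/p$. □

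For fixed $\alpha$, under the hypothesis of (iii), the hottest schedule thus has $1+EN$ of the same order as $1+\ell$. Its successive distributions overlap, although this was never imposed. By (i) and (ii), its expected length is at most a constant times that of any sequence with constant overlap covering the same range of temperatures.

## 5 Summary and conclusion

The adaptive search cooling condition was introduced to control the number of sample points per record. We have shown that it also controls the number of records. For a fixed improvement probability, the worst case over Lipschitz problems has order $\sqrt n\,\ln(K\rho/\varepsilon)$. The linear bound is approached only when improvements are exponentially unlikely.

As in [7, 8], these results count exact Boltzmann samples and do not address the cost of producing them. The hottest schedule depends on $f$, and we give no procedure for computing it. The upper bounds apply to every admissible schedule, however it is obtained. The exact leading constant for a fixed $\alpha$ remains open, and Theorem 5 shows that the cone cannot determine it for all $\alpha$.

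## Appendix A

*Proof of Lemma 1* (i) The derivative is obtained by differentiating under the integral sign. Both monotonicity statements follow because $E_\beta[Y\mid Y<y]$ is nondecreasing in $y$ and is at most $E_\beta Y$. The limit follows from $1-F_\beta(y)\le e^{-\beta y/2}/F_0(y/2)$.

(ii) By (i), $F_\gamma(Y')/F_\gamma(y)\le F_\beta(Y')/F_\beta(y)$. The right side is the left-continuous distribution function of $Y'$ evaluated at $Y'$. It is therefore stochastically at most a uniform variable on $[0,1]$.

(iii) We use the argument of [13]. Let $x^*$ be optimal and $0<t<y/R$. The set $x^*+t(S-x^*)$ lies in $S$, has $\nu$-measure $t^n$, and has gaps at most $tR$. Let $t$ increase to $y/R$. □

*Proof of Lemma 2* The case $B=0$ is immediate. If $B>0$, then $1-q=\pi_B(Y\ge\varepsilon)\le e^{\varphi(B)-B\varepsilon}$, so

$$B\varepsilon\le\varphi(B)+\ln\frac1{1-q}. \tag{12}$$

For (P1), put $w=\ln(1+BR/n)$. Lemma 1(iii) with $y=Re^{-w}$ gives

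$$\varphi(B)\le nw+BRe^{-w}\le n(w+1).$$

By (12), $(e^w-1)e^{-L}\le w+2$, and hence $w\le L+\ln(w+3)$. Since $\ln(w+3)\le(w+3)/2$, we get $w\le2L+3$. Substituting back gives $w\le L+\ln(2L+6)=\Lambda-2$. Both claims follow.

For (P2), an optimal point has $\nu$-measure $1/|S|$, so $\varphi(B)\le\ln|S|=d(L+1)$. By (12), $1+BR/d\le e^L(2L+3)$. Again both claims follow. □

## Appendix B

We use the Chernoff bounds, valid for $a\ge0$,

$$P(G\ge ne^a)\le e^{-n(e^a-1-a)},\qquad P(G\le ne^{-a})\le e^{-n(e^{-a}-1+a)}. \tag{13}$$

*Proof of Theorem 1* On the cone, the law of $\beta Y$ under $\pi_\beta$ is that of $G$ conditioned on $G\le\beta$. For $y\le1$ we therefore have $F_{g/y}(y)=p/P(G\le g/y)\ge p$, so the schedule is admissible.

The ratios $Y_{k+1}/Y_k$ are independent, each with the law of $G/g$ given $G<g$. Also $E\ln(1/Y_0)=1/n$ and $\varepsilon=2e^{-L}$. Wald's identity gives $1/n+m\,EN\ge L-\ln2$, and hence $EN\ge(L-2)/m$.

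To prove (3), note that the first bound in (13) gives $\ln(g/n)\le\sqrt{2\mu/n}$. Since $e^{-a}-1+a\ge\min(a,a^2)/3$, the second gives

$$E\max\{0,\ln(n/G)\}\le\int_0^\infty\big(e^{-na^2/3}+e^{-na/3}\big)\,da\le\frac5{\sqrt n}.$$

Conditioning on $G<g$ increases this mean by a factor of at most $1/p$, which proves (3).

To prove (4), write $g=n(1-t)$. Here $t>0$, because the median of $G$ is less than $n$. By (13), $\lambda\ge nI(t)\ge nt^2/2$. Given $G<g$, the variable $\ln(g/G)$ has density

$$\frac{g^ne^{-g}}{p\,\Gamma(n)}\exp\big(-nw+g(1-e^{-w})\big),\qquad w>0. \tag{14}$$

Its logarithmic derivative is at most $-nt$. The variable is therefore stochastically at most an exponential variable of rate $nt$, and $1/m\ge nt$.

The exponent in (14) is at least $-ntw-nw^2/2$, and $\Gamma(n)\le e\,n^{n-1/2}e^{-n}$. Since (14) integrates to one,

$$p\ge e^{-nI(t)-1}\int_0^\infty e^{-t\sqrt n\,v-v^2/2}\,dv\ge\frac{e^{-nI(t)-1}}{1+t\sqrt n}.$$

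The last step is the standard lower bound for the normal Mills ratio. Using $t\sqrt n\le\sqrt{2\lambda}$, we obtain $nI(t)\ge\lambda_*$, which proves (4). □

*Proof of the statement about the cone in Theorem 5(iii)* Let $g'$ be the $(1-2\alpha)$-quantile of $G$. Cramér's moderate deviation theorem states that $\ln P(G>n+x\sqrt n)\sim-x^2/2$ when $x\to\infty$ and $x/\sqrt n\to0$. It gives $\ln(g'/n)\sim\sqrt{2\mu/n}$, and in particular $g'\ge n$ eventually.

For $y\le1/4$, inequality (13) gives $P(G>g'/y)\le P(G>4n)\le e^{-n}\le\alpha$. Thus

$$F_{g'/y}(y)\le\frac{1-2\alpha}{1-\alpha}<p .$$

Every admissible schedule therefore has $\beta_k>g'/Y_k$ once $Y_k\le1/4$. By Lemma 1(i), $Y_{k+1}/Y_k$ is then stochastically at most $G/g'$.

The variable $G/n$ has mean $1$ and variance $1/n$, and $\mu\to\infty$. Hence $\min\{1,\ln(Y_k/Y_{k+1})\}$ has conditional mean at least $(1-o(1))\sqrt{2\mu/n}$. These nonnegative variables sum to at most $L+1$ over $k<N$. The expected number of iterations with $Y_k\le1/4$ is thus at most $(1+o(1))L\sqrt{n/(2\mu)}$. By (11), applied with accuracy $1/4$, the earlier iterations contribute only $O(\sqrt{n/\mu})$. □

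## Appendix C

*Proof of Theorem 2* Put $y_j=e^{-jh}$, and divide the range of $u$ into the cells

$$C_j=\{u\ge0:jh-h/2<u\le jh+h/2\},\qquad j\ge0 .$$

On $C_j$ we have $y_j\le Y<y_{j-1}$. When the record lies in $C_j$, use

$$\beta=\frac{nh+\mu}{y_j(1-e^{-h})}.$$

Under $\pi_\beta$, the variable $u$ has density proportional to $\zeta(u)=\exp(-nu-\beta e^{-\chi(u)})$. Since $\chi(u+h)=\chi(u)+h$,

$$\ln\frac{\zeta(u+h)}{\zeta(u)}=-nh+(nh+\mu)\frac{e^{-\chi(u)}}{y_j}. \tag{15}$$

On $C_0\cup\dots\cup C_j$ this is at least $\mu$. The probability of that union is therefore at most $\alpha$ times the probability of its translate by $h$, and so at most $\alpha$. Every point of a later cell improves the record. Hence the schedule is admissible.

We next show that the record rarely advances by more than one cell. Where $\chi(u)\ge(j+1)h$, the right side of (15) is at most

$$e^{-h}\big(\mu-nh(e^h-1)\big)\le-2e^{-h}\ln\mu\le-\ln\mu .$$

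Writing $\zeta_i=\zeta(ih)$, we obtain $\zeta_{j+2}\le\zeta_{j+1}/\mu$. We also obtain $\pi_\beta(C_{i+1})\le\pi_\beta(C_i)/\mu$ for $i\ge j+2$.

Since $nh\ge8\mu$, the flat part of $C_{j+1}$ gives

$$\int_{C_{j+1}}\zeta\ge\zeta_{j+1}\frac{1-e^{-nh/2}}n\ge\frac{\zeta_{j+1}}{2n}.$$

The flat part of $C_{j+2}$ has integral at most $\zeta_{j+2}/n$. On its sloping part write $u=(j+2)h-v$. Because $\beta y_{j+2}\ge ne^{-2h}\ge3n/4$,

$$\zeta(u)=\zeta_{j+2}\exp\big(nv-\beta y_{j+2}(e^{2v}-1)\big)\le\zeta_{j+2}\,e^{-nv/2}.$$

Thus $\int_{C_{j+2}}\zeta\le3\zeta_{j+2}/n$, and

$$\pi_\beta(C_{j+1+i})\le6\mu^{-i}\,\pi_\beta(C_{j+1}),\qquad i\ge1 .$$

The improving region contains $C_{j+1}$. The expected increase of the cell index in one iteration is therefore at most

$$1+6\sum_{i\ge1}i\mu^{-i}\le1+24/\mu .$$

The initial index has mean at most $1/(nh)+1/2\le1$. Since $\varepsilon=6e^{-L}$, the final index exceeds $(L-\ln6)/h$. Consequently

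$$(1+24/\mu)\,EN\ge\frac{L-\ln6}h-1\ge\frac{L-2}h . \qquad\square$$
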